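\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Recentering and a Poisson Kernel Yield\\ a Short Proof That SVRG Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hannah, Liu, O'Connor and Yin showed that suitably tuned SVRG minimizes an average of $n$ smooth convex functions with condition number $\kappa=\cO(n)$ using
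$\cO\big(n+n\ln(1/\eps)/(1+(\ln(n/\kappa))_+)\big)$
component gradients, and that no oblivious algorithm does better. We give short, self-contained proofs of both halves of this theorem. For the upper bound, we move a linear term from the smooth part into the regularizer. The proximal step then creates no error term, and the rate improves. For the lower bound, we draw the curvature of one component from a Poisson kernel. The identity $\EE z^k=q^k$ then replaces the approximation theory used before, and one family of two-dimensional quadratics gives every term of the bound, with explicit constants and no hidden logarithms.
\end{abstract}

\section{Introduction}

Many learning problems ask for the minimizer $x^*$ of a regularized average
\begin{equation}\label{eq:problem}
F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\RR^d .
\end{equation}
Suppose for now that each $f_i$ is convex and $L$-smooth (its gradient is $L$-Lipschitz), that $\psi$ is convex, and that $F$ is $\mu$-strongly convex. Put $\kappa=L/\mu$, and let $\Delta=F(x^0)-F(x^*)$ be the gap at the starting point. A random point $\hat x$ has \textbf{accuracy} $\eps$ if $\EE[F(\hat x)-F(x^*)]\le\eps$.

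Variance reduction methods such as SVRG \citep{JZ}, its proximal version \citep{XZ} and SAGA \citep{SAGA} need $\cO(n+\kappa)$ component gradients for each factor of two in accuracy. Katyusha \citep{AZ17} needs $\cO(n+\sqrt{n\kappa})$. \citet{LZ} proved that the latter order cannot be improved under the \textbf{span condition}
\begin{equation}\label{eq:span}
x^{k+1}\in x^0+\operatorname{span}\{\nabla f_{i_0}(x^0),\dots,\nabla f_{i_k}(x^k)\},
\end{equation}
where the indices are drawn independently from a fixed distribution.

\citet{HLOY} discovered that SVRG, whose full gradients violate \eqref{eq:span}, beats this barrier when $n\gg\kappa$. Write
\[
\Lambda(\kappa)=1+(\ln(n/\kappa))_+,\qquad (a)_+=\max\{a,0\}.
\]
Their main result is that for $\kappa=\cO(n)$ the complexity
\begin{equation}\label{eq:main}
\Theta\Big(n+\frac{n}{\Lambda(\kappa)}\ln\frac\Delta\eps\Big)
\end{equation}
is attained by SVRG (their Theorem 1 and Corollary 2) and is the best possible among oblivious algorithms (their Theorems 2 and 4).

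Both halves of their proof import the main step. The upper bound is adapted from \citet{XZ}, who compare each stochastic proximal step with an exact one. The shortest later treatment that we know is that of \citet{FL}, for uniform sampling and averaged snapshots. It uses the descent inequality and Young's inequality in place of that comparison; see also \citet[Lemma 3.2]{AZ18}.

The lower bound is extracted from a proof of \citet{AS}. That proof rests on best $L^1$ approximation of a reciprocal by polynomials, and it treats the term $\Omega(n)$ separately. \citet{ZSH} and \citet{HXZ} later obtained bounds of the type \eqref{eq:main} by counting nonzero coordinates in tridiagonal quadratics. Their arguments allow adaptive coefficients. However, they need a dimension that grows with the accuracy, and they do not cover the arbitrary linear maps that an oblivious algorithm may apply.

We prove both halves directly, in the original generality. The upper bound allows a proximal term, nonuniform sampling and geometric epoch lengths. The lower bound allows randomization, arbitrary linear maps and exact coordinate minimization, in every dimension $d\ge2$. The same hard instances give the part of the Lan--Zhou bound that matters for $\kappa=\cO(n)$. So the following separation of \citet{HLOY} also becomes self-contained; it is immediate from Corollary~\ref{cor:upper} and Proposition~\ref{prop:span} below.

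\begin{cor}
Fix $\alpha,\beta\in(0,1)$, and let $\kappa=n^\beta$ and $\eps=n^{-\alpha}\Delta$. Tuned SVRG reaches accuracy $\eps$ with $\cO(n)$ component gradients in expectation. Every algorithm satisfying \eqref{eq:span} needs $\Omega(n\ln n)$ of them on some instance.
\end{cor}

Section~\ref{sec:results} states the results. Section~\ref{sec:why} explains which steps of the earlier proofs disappear and which are kept. The appendices contain the complete proofs. We do not revisit the side results of \citet{HLOY} on SDCA and nonconvex components, or their remark that SARAH can be tuned in the same way.

\section{Tight Complexity of Convex SVRG}\label{sec:results}

\begin{asmp}\label{as}
Each $f_i$ is convex and $L_i$-smooth, with $L_i>0$. The function $\psi$ is proper, closed and convex, and $\psi(x^0)<\infty$. The sum $F$ is $\mu$-strongly convex.
\end{asmp}

\begin{algorithm}[ht]
\caption{Prox-SVRG with geometric epochs}\label{alg}
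\textbf{Input:} $x^0$, step size $\eta>0$, mean epoch length $m\ge1$, probabilities $p_1,\dots,p_n>0$.
\begin{algorithmic}[1]
\For{$k=0,1,\dots$}
\State set $w_0=x^k$ and compute $\nabla f(w_0)$
\State draw $T$ with $\mathbb{P}(T=t)=\pi_t:=\frac1m(1-\frac1m)^{t-1}$ for $t\ge1$
\For{$t=0,\dots,T-1$}
\State draw $i$ with probability $p_i$
\State $v_t=\nabla f(w_0)+(\nabla f_i(w_t)-\nabla f_i(w_0))/(np_i)$
\State $w_{t+1}=\argmin_x\{\psi(x)+\ip{v_t}{x}+\frac1{2\eta}\|x-w_t\|^2\}$
\EndFor
\State $x^{k+1}=w_T$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is the method studied by \citet{HLOY}. All its random draws are independent. Geometric epochs were used earlier by \citet{Lei} and \citet{AZ18}. The sampling distribution enters the bounds through
\[
L_Q=\max_i\frac{L_i}{np_i},\qquad \kappa_Q=\frac{L_Q}{\mu},
\]
which equal $L$ and $\kappa$ when all $L_i=L$ and $p_i=1/n$.

\begin{thm}[Rate of Prox-SVRG]\label{thm:upper}
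Under Assumption~\ref{as}, if $\eta\le1/(2L_Q)$, then Algorithm~\ref{alg} satisfies
\[
\EE[F(x^k)-F(x^*)]\le\rho^k\Delta,\qquad \rho=\frac1{\mu\eta m}+2L_Q\eta .
\]
\end{thm}

The factor obtained by \citet{HLOY}, which requires $\eta<1/(4L_Q)$, is the larger quantity
\begin{equation}\label{eq:oldrate}
\frac1{1-4L_Q\eta}\Big(\frac1{\mu\eta m}+4L_Q\eta+\frac1m\Big).
\end{equation}
With their choice of parameters we recover their complexity, and the constant $10$ in their rate becomes $3$.

\begin{cor}\label{cor:upper}
Under Assumption~\ref{as}, let $m=n+121\kappa_Q$ and $\eta=\sqrt{\kappa_Q/m}\,/(2L_Q)$. Then $\rho=3\sqrt{\kappa_Q/m}$, and Algorithm~\ref{alg} reaches any accuracy $\eps\in(0,\Delta)$ with
\[
\cO\Big(n+\kappa_Q+\Big(\frac n{\Lambda(\kappa_Q)}+\kappa_Q\Big)\ln\frac\Delta\eps\Big)
\]
component gradients in expectation.
\end{cor}

Both statements are proved in Appendix~\ref{app:upper}.

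\subsection{Matching Lower Bounds}

Now let $\psi=0$. An \textbf{instance} consists of $n$ functions on $\RR^d$, each $L$-smooth and $\mu$-strongly convex, whose average has gap $\Delta$ at $x^0$. The parameters $n$, $L$, $\mu$, $\Delta>0$, $x^0$ and $d\ge2$ are fixed and known to the algorithm. We begin with the barrier that SVRG overcomes.

\begin{prop}[Cost of the span condition]\label{prop:span}
Let $n\ge2$. For every algorithm satisfying \eqref{eq:span}, there is an instance on which accuracy $\eps$ requires at least $n\ln(\Delta/\eps)/\ln4$ steps.
\end{prop}

An algorithm is \textbf{oblivious} if it combines oracle answers affinely, following a possibly random schedule that does not depend on those answers. Appendix~\ref{app:lower} has the formal definition. The class contains SVRG, SARAH, SAGA and Katyusha. Cost is measured in calls to individual components, so a full gradient costs $n$.

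\begin{thm}[Lower bound for oblivious algorithms]\label{thm:lower}
Let $\kappa\ge2$ and $0<\eps\le\Delta/2$. If an oblivious algorithm makes $K$ calls in expectation and has accuracy $\eps$ on every instance, then
\[
K\ge\max\Big\{\frac n2,\ \ \frac{n}{6\Lambda(\kappa)}\ln\frac\Delta\eps,\ \ \frac{\sqrt{n\kappa}}6\ln\frac\Delta\eps\Big\}.
\]
In particular, $K=\Omega\big(n+(n/\Lambda(\kappa)+\sqrt{n\kappa})\ln(\Delta/\eps)\big)$.
\end{thm}

Together with Corollary~\ref{cor:upper}, this gives \eqref{eq:main}. A bound in this form must keep $\kappa$ away from $1$, since at $\kappa=1$ a single full gradient step is exact. Theorem~\ref{thm:exact} in Appendix~\ref{app:lower} covers every $\kappa>1$. Like the exact expressions of \citet{HLOY}, it is written in terms of $\kappa-1$.

\section{Why do the proofs become shorter?}\label{sec:why}

The usual analysis of Prox-SVRG bounds $F$ at the new point $w_{t+1}$. This requires the descent inequality between consecutive iterates. It also produces the term $\ip{v_t-\nabla f(w_t)}{w_{t+1}-x^*}$, whose mean need not vanish because $w_{t+1}$ depends on $v_t$. The auxiliary step of \citet{XZ} and the splitting argument of \citet{FL} both serve to control this term.

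We avoid it by using a symmetry of the algorithm: moving linear functions from the $f_i$ into $\psi$ does not change the iterates. We may therefore assume that $\psi$ and all the $f_i$ have minimum value $0$ at $x^*=0$. The proximal map $y\mapsto y^+$ then satisfies
\[
\|y^+\|^2+2\eta\psi(y^+)\le\|y\|^2 .
\]
All that is left is to expand $\|w_t-\eta v_t\|^2$, as \citet{JZ} did without a regularizer.

The individual ingredients have precedents. Our bound on the second moment of $v_t$ is that of \citet{JZ}, and we absorb part of it by the sharpened convexity inequality used for SAGA \citep{SAGA}. The recentered $f_i$ appear in the variance lemma of \citet{XZ}. Evaluating $f$ at the old point and $\psi$ at the new one is familiar from \citet{COMID}, and \citet{FB} include the regularizer in a Bregman potential. Our contribution is to recenter the whole algorithm, so that these ingredients suffice.

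For the lower bound, we keep three ideas of \citet{AS}: Hessians with constant diagonal, one exceptional component with a curvature parameter $s\in[-1,1]$, and a count of polynomial degrees followed by Jensen's inequality. We make two changes.

First, we put the entire linear term into the exceptional component and give it a random sign. No progress is then possible before that component is called, so the term $\Omega(n)$ needs no separate argument. After $N$ such calls, the relative error is governed by a polynomial of degree at most $N$ that equals $1$ at the point $s_*>1$ where the curvature of $F$ would vanish.

Second, we choose the law of $s$ so that this value at $s_*$ can be read off from an expectation. With the uniform law, one must solve an approximation problem. With the Poisson kernel, the estimate is the single line \eqref{eq:poisson}. That line is a mean-square form of the classical Bernstein--Walsh inequality \citep[see][]{Ransford}, and we do not claim it as new. Potential theory is a standard tool for matrix iterations \citep{DTT}, and \citet{VG} use it for lower bounds with inexact gradients.

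\appendix

\section{Upper Bound for Prox-SVRG}\label{app:upper}

We use one textbook fact \citep[Theorem 2.1.5]{Nesterov}: a convex $L$-smooth function $\phi$ satisfies
\begin{equation}\label{eq:coco}
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L\big[\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}\big].
\end{equation}
Indeed, the bracket is a nonnegative $L$-smooth function of $x$, and a gradient step of size $1/L$ lowers it by at least $\|\nabla\phi(x)-\nabla\phi(y)\|^2/(2L)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Recentering.} Translate so that $x^*=0$, put $g=\nabla f(0)$, and replace
\[
f_i(x)\ \text{ by }\ f_i(x)-f_i(0)-\ip{\nabla f_i(0)}x,
\qquad
\psi(x)\ \text{ by }\ \psi(x)-\psi(0)+\ip gx .
\]
This subtracts $F(0)$ from $F$ and $g$ from $v_t$. The function minimized in line 7 changes by a constant, so the iterates are unchanged. By optimality, $-g$ was a subgradient of the original $\psi$ at $0$. Hence we now have
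\[
f_i\ge f_i(0)=0,\qquad \nabla f_i(0)=0,\qquad \psi\ge\psi(0)=0 .
\]
Let $S(w)=\sum_ip_i\|\nabla f_i(w)/(np_i)\|^2$. Applying \eqref{eq:coco} to each $f_i$ at the pairs $(w,0)$ and $(0,w)$ gives
\begin{equation}\label{eq:S}
S(w)\le2L_Qf(w),\qquad S(w)\le2L_Q\big[\ip{\nabla f(w)}w-f(w)\big].
\end{equation}

\emph{One step.} Fix $w_0$, and let $\EE_t$ average over the index drawn at step $t$. The vector $v_t$ is $\nabla f_i(w_t)/(np_i)$ minus the centered version of $\nabla f_i(w_0)/(np_i)$. Centering does not increase a second moment, so
\[
\EE_tv_t=\nabla f(w_t),\qquad \EE_t\|v_t\|^2\le2S(w_t)+2S(w_0).
\]
Let $y=w_t-\eta v_t$. Line 7 says that $y-w_{t+1}\in\eta\,\partial\psi(w_{t+1})$. Since $\psi(0)=0$,
\[
\eta\psi(w_{t+1})\le\ip{y-w_{t+1}}{w_{t+1}}\le\tfrac12\|y\|^2-\tfrac12\|w_{t+1}\|^2 .
\]
Thus $V(w)=\|w\|^2/(2\eta)+\psi(w)\ge0$ satisfies $V(w_{t+1})\le\|y\|^2/(2\eta)$. Expand the square, then use \eqref{eq:S} and $2L_Q\eta\le1$. With $\delta=2L_Q\eta f(w_0)$, we get
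\begin{align}
\EE_tV(w_{t+1})
&\le\frac{\|w_t\|^2}{2\eta}-\ip{\nabla f(w_t)}{w_t}+\eta S(w_t)+\eta S(w_0)\notag\\
&\le\frac{\|w_t\|^2}{2\eta}-f(w_t)+\delta
\;=\;V(w_t)-F(w_t)+\delta .\label{eq:step}
\end{align}

\emph{One epoch.} Continue the inner loop indefinitely, independently of $T$. Put $a_t=\EE V(w_t)$, which is finite by \eqref{eq:step}. Since $\delta\le f(w_0)$, the case $t=0$ of \eqref{eq:step} and strong convexity give
\[
a_1\le\frac{\|w_0\|^2}{2\eta}\le\frac{F(w_0)}{\mu\eta}.
\]
For $t\ge1$, multiply \eqref{eq:step} by $\pi_t$ and use $\pi_{t+1}\le\pi_t$ and $a_{t+1}\ge0$:
\[
\pi_t\,\EE F(w_t)\le\pi_ta_t-\pi_{t+1}a_{t+1}+\pi_t\delta .
\]
Summing over $t\ge1$ and using $f\le F$ yields $\EE F(w_T)\le a_1/m+\delta\le\rho F(w_0)$. Iterating over epochs proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Here $2L_Q\eta=\sqrt{\kappa_Q/m}\le1$ and $1/(\mu\eta m)=2\sqrt{\kappa_Q/m}$, which gives the value of $\rho$. From now on we use only that $\rho\le4\sqrt{\kappa_Q/m}=4(121+n/\kappa_Q)^{-1/2}$. This implies
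\[
\rho^{-1}\ge\frac{11}4>e,\qquad \rho^{-4}\ge\frac{4\cdot121}{256}\cdot\frac n{\kappa_Q}\ge\frac n{\kappa_Q},
\]
so $5\ln(1/\rho)\ge\Lambda(\kappa_Q)$. Hence $\lceil5\ln(\Delta/\eps)/\Lambda(\kappa_Q)\rceil$ epochs suffice. Each costs $\cO(n+m)=\cO(n+\kappa_Q)$ component gradients in expectation.
\end{proof}

\begin{rem}
\citet{HLOY} take $M+1$ inner steps with $M\sim\mathrm{Geom}(1/m)$. Algorithm~\ref{alg} lets $M$ start at $0$, as in \citet{AZ18}. If $M$ starts at $1$ instead, the epoch returns $w_{T+1}$. The same summation then has $a_2\le a_1+\delta$ in place of $a_1$, which adds $2L_Q\eta/m$ to $\rho$. The rate is still below \eqref{eq:oldrate}, and it is at most $4\sqrt{\kappa_Q/m}$ for the parameters of Corollary~\ref{cor:upper}. So their bounds follow under either convention.
\end{rem}

\section{Lower Bound for Oblivious Algorithms}\label{app:lower}

\begin{defn}\label{def}
An \textbf{oblivious algorithm} maintains a list of vectors in $\RR^d$, beginning with $x^0$. Each operation appends one of the following:
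\begin{enumerate}
\item an affine combination $c+\sum_lC_lw_l$ of listed vectors, with $c\in\RR^d$ and $C_l\in\RR^{d\times d}$;
\item the gradient $\nabla f_i(w)$ at a listed vector $w$;
\item the minimizer of $f_i$ on a coordinate line $w+\RR e_l$ through a listed vector $w$.
\end{enumerate}
The first operation is free. Each of the others is one \textbf{call} to $f_i$. After finitely many operations the algorithm outputs a listed vector $\hat x$. All choices, including when to stop, depend only on the known parameters and on a random seed independent of the instance.
\end{defn}

The oblivious $p$-CLI algorithms of \citet{AS} form sums of vectors of the form $A\nabla f_i(w)+Bw+c$ and of coordinate minimizers. Definition~\ref{def} therefore contains them for every $p$.\footnote{\citet{HLOY} speak of iterations in their statement and of gradient evaluations in their proof. A $p$-CLI iteration makes at most $p^2$ calls, so for fixed $p$ our bounds apply to iterations as well. Some such accounting is necessary, since the number of iterations of full gradient descent does not depend on $n$.} The exact form of Theorem~\ref{thm:lower} is as follows.

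\begin{thm}\label{thm:exact}
Let $n\ge1$, $d\ge2$ and $\kappa>1$, and define $q\in(0,1)$ by
\begin{equation}\label{eq:q}
\frac{q+q^{-1}}2=s_*:=1+\frac{2n}{\kappa-1}.
\end{equation}
For every oblivious algorithm making $K<\infty$ calls in expectation, there is a quadratic instance on which
\[
\EE[F(\hat x)-F(x^*)]\ge\Delta\max\Big\{q^{2K/n},\ 1-\frac Kn\Big\}.
\]
\end{thm}

\begin{proof}
\emph{The instances.} Translate so that $x^0=0$. Let $u=(e_1+e_2)/\sqrt2$ and
\[
Q(s)=\frac{L+\mu}2I-\frac{L-\mu}2\,s\,(e_1e_2^\top+e_2e_1^\top),
\qquad
h(s)=\mu+\frac{L-\mu}{2n}(1-s).
\]
Note that $h(s_*)=0$. For $j\in\{1,\dots,n\}$, $s\in[-1,1]$ and $b=\pm\sqrt{2\Delta h(s)}$, define
\begin{equation}\label{eq:instance}
f_j(x)=\tfrac12\ip x{Q(s)x}-nb\ip ux,
\qquad
f_i(x)=\tfrac12\ip x{Q(1)x}\quad(i\ne j).
\end{equation}
All these Hessians have their eigenvalues in $[\mu,L]$. Their average has $u$ as an eigenvector, with eigenvalue $h(s)$. Hence $x^*=bu/h(s)$, the initial gap is $b^2/(2h(s))=\Delta$, and
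\begin{equation}\label{eq:gap}
F(x)-F(x^*)\ge\frac{h(s)}2\ip u{x-x^*}^2=\Delta\Big(1-\frac{h(s)\ip ux}b\Big)^2 .
\end{equation}

\emph{Counting degrees.} Fix $j$ and the seed. This fixes the sequence of operations. We claim that after $N$ calls to $f_j$, every listed vector has the form $P(s)+bR(s)$, where $P$ and $R$ are vector polynomials independent of $b$ and $\deg R<N$. For $N=0$ this means $R=0$.

The claim holds for $x^0$. It is preserved by affine combinations and by $\nabla f_i$ for $i\ne j$, since these affine maps involve neither $s$ nor $b$. A gradient of $f_j$ raises the degree bound by one, because
\[
\nabla f_j(P+bR)=Q(s)P+b\,\big(Q(s)R-nu\big).
\]
Finally, every Hessian has constant diagonal $(L+\mu)/2$. Coordinate minimization thus returns $w-\frac2{L+\mu}e_le_l^\top\nabla f_i(w)$, which is one gradient call followed by a free operation. This proves the claim.

Now let $N$ be the total number of calls to $f_j$, write $\hat x=P(s)+bR(s)$, and put
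\[
r(s)=1-h(s)\ip u{R(s)},\qquad\text{so that}\qquad \deg r\le N,\quad r(s_*)=1 .
\]
At $x=\hat x$, the last bracket in \eqref{eq:gap} equals $r(s)-h(s)\ip u{P(s)}/b$. Averaging its square over the two signs of $b$ cancels the cross term. The averaged gap is therefore at least $\Delta\,r(s)^2$.

\emph{Averaging.} Let $s=\cos\theta$, where $\theta\in[0,2\pi)$ has the Poisson density
\[
\frac1{2\pi}\sum_{k\in\mathbb Z}q^{|k|}e^{\mathrm ik\theta}=\frac{1-q^2}{2\pi\,|1-qe^{\mathrm i\theta}|^2}.
\]
Then $z=e^{\mathrm i\theta}$ satisfies $\EE z^k=q^k$ for all $k\ge0$, so $\EE G(z)=G(q)$ for every polynomial $G$. Take $G(z)=z^Nr\big((z+z^{-1})/2\big)$, which is a polynomial because $\deg r\le N$. We obtain
\begin{equation}\label{eq:poisson}
\EE\,r(s)^2=\EE|G(z)|^2\ge|\EE G(z)|^2=q^{2N}r(s_*)^2=q^{2N}.
\end{equation}

Finally, draw $j$ uniformly, independently of the seed, of $\theta$ and of the sign. Then $\EE N=K/n$, and the gap averaged over all four is at least $\Delta\,\EE q^{2N}$. Jensen's inequality gives $\EE q^{2N}\ge q^{2K/n}$. Since $N$ is a nonnegative integer, we also have $q^{2N}\ge1-N$, so $\EE q^{2N}\ge1-K/n$. The gap is nonnegative, so we may average over the seed first. Some fixed instance \eqref{eq:instance} then has expected gap at least the overall average.
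\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $y=\sqrt{n/(\kappa-1)}$. Equation \eqref{eq:q} reads $\cosh\ln(1/q)=1+2y^2$, that is, $\ln(1/q)=2\arsinh y$. For every $\kappa>1$, Theorem~\ref{thm:exact} therefore gives
\[
K\ge n\Big(1-\frac\eps\Delta\Big)\ge\frac n2
\qquad\text{and}\qquad
K\ge\frac{n}{4\arsinh y}\ln\frac\Delta\eps .
\]
If $\kappa\ge2$, then $y\le\sqrt{2n/\kappa}$. Hence
\[
\arsinh y\le y\le\sqrt2\,\sqrt{n/\kappa},
\qquad
\arsinh y=\ln\big(y+\sqrt{1+y^2}\big)\le1+(\ln y)_+\le\sqrt2\,\Lambda(\kappa).
\]
The theorem follows because $4\sqrt2<6$.
\end{proof}

\section{Lower Bound under the Span Condition}\label{app:span}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
Translate so that $x^0=0$. Choose an index $j$ that is sampled with probability at most $1/n$, and take the instance \eqref{eq:instance} with $s=1$ and $b>0$. Since $\nabla f_i(0)=0$ for $i\ne j$, condition \eqref{eq:span} keeps the iterate at $0$ until $j$ is drawn. Thus, for $n\ge2$,
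\[
\EE[F(x^k)-F(x^*)]\ge(1-1/n)^k\Delta\ge4^{-k/n}\Delta .\qedhere
\]
\end{proof}

\end{document}
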